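# Realization and Counting of Corner Occupying Schemes for Rectangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corner occupying scheme names, for each of $n$ rectangles, a neighbor on its left and a neighbor beneath it, where a neighbor may be a border of the container. The sizes of the rectangles are left free. This paper determines which schemes can be realized by a non-overlapping packing in the plane. Each of them is the only scheme of some integral packing in an $n\times n$ container. Up to renumbering, the number of realizable schemes is
$$(7+4\sqrt3)^n\,n^{-\alpha+o(1)},\qquad \alpha=1+\frac{\pi}{\arccos(2/\sqrt7)}\approx5.40 .$$
The exponent is irrational, and consequently these numbers satisfy no linear recurrence with polynomial coefficients. In three dimensions no exponential upper bound holds.

## 1. Introduction

In a rectangle packing, $n$ axis-parallel rectangles lie in a container without overlapping. Many algorithms build a packing from instructions of the form "put rectangle $i$ against the right side of $\ell(i)$ and on top of $b(i)$". We call the pair of maps $(\ell,b)$ a *corner occupying scheme*, or simply a scheme.

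Huang, Ye and Chen [10] proved that such instructions are sufficient. Every feasible integral instance has a bottom-left stable packing, and every such packing can be assembled by placing each rectangle in a corner formed by earlier rectangles and the borders. Their theorem goes from a packing to its instructions. We ask the converse question: **which schemes can be carried out for some choice of sizes, and how many are there?**

Some harmless-looking schemes cannot. Write $L$ and $B$ for the left and bottom borders, and give rectangles $1,2,3,4$ the corners
$$(L,B),\quad(1,B),\quad(1,2),\quad(L,2).$$
The third instruction forces rectangle 1 to be taller than rectangle 2. Rectangle 4 then overlaps rectangle 1.

Several related structures have been studied. The O-tree of Guo, Cheng and Yoshimura [9] and the B\*-tree of Chang et al. [4] record the contacts in one direction and recover the other direction from the sizes. They do not say which pairs $(\ell,b)$ are compatible. Buchsbaum et al. [3] characterized contact graphs of rectangles without a stability requirement. For packings without empty space, Fusy, Narmanli and Schaeffer [8] showed that the number of combinatorial types of generic rectangulations is asymptotic to a constant times $(27/2)^n n^{-1-\pi/\arccos(7/8)}$.

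The closest structural result is due to Chaplick, Kobourov and Ueckerdt [5]. They described maximal contact systems of L-shapes, which have no thickness, by 2-canonical orders and by Schnyder woods. Bonichon [1] counted Schnyder woods, whose growth rate is 16. Solid rectangles are more constrained, and we know of no earlier characterization or enumeration of their schemes.

This paper shows that solidity adds exactly one condition to a 2-canonical order: *each rectangle must be the first to use its left neighbor as a left support, or the first to use its lower neighbor as a bottom support* (Theorem 1). The growth rate then falls from 16 to $7+4\sqrt3\approx13.93$, and we determine the count up to a factor $n^{o(1)}$ (Theorem 2).

As in Bostan, Raschel and Salvy [2] and in [8], the polynomial exponent comes from the theorem of Denisov and Wachtel [6] on walks in cones. That theorem does not apply directly, because the new condition links steps of the natural encoding that may be arbitrarily far apart. We encode schemes by labeled forests and compare them with an ordinary random walk in two nearby cones.

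Section 2 fixes the terminology. Sections 3 and 4 prove the realization theorem and the counting theorem. Section 5 shows that exponential growth is special to the plane.

## 2. Notations and definitions

The top and right borders play no role, so the container is the quadrant $[0,\infty)^2$, with left border $L$ and bottom border $B$. Rectangle $i$ is $[x_i,X_i]\times[y_i,Y_i]$, where $x_i<X_i$ and $y_i<Y_i$ are real numbers. A packing is *feasible* if its rectangles lie in the quadrant and have disjoint interiors.

**Definition 1 (Support).** Rectangle $p$ is a *left support* of $i$ if $X_p=x_i$ and $(y_p,Y_p)\cap(y_i,Y_i)\ne\emptyset$. Rectangle $q$ is a *bottom support* of $i$ if $Y_q=y_i$ and $(x_q,X_q)\cap(x_i,X_i)\neq\emptyset$. The border $L$ is a left support of $i$ if $x_i=0$, and $B$ is a bottom support of $i$ if $y_i=0$. A feasible packing is *bottom-left stable* if every rectangle has supports of both kinds.

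**Definition 2 (Scheme).** Let $J=\{1,\dots,n\}$. A *scheme* of size $n$ is a pair of maps $\ell:J\to J\cup\{L\}$ and $b:J\to J\cup\{B\}$. A feasible packing *realizes* it if, for every $i$, $\ell(i)$ is a left support and $b(i)$ is a bottom support of $i$. We write $A_n$ for the number of realizable schemes of size $n$, up to renumbering of $J$.

**Definition 3 (Run).** A *run* starts from the list $(L,B)$ and inserts each element of $J$ once. To insert $i$, it chooses two members $p$ and $q$ of the current list, with $p$ before $q$. It deletes all members strictly between them and puts $i$ there. The run *produces* the scheme with $\ell(i)=p$ and $b(i)=q$.

Runs are the 2-canonical orders of [5], written in terms of lists. A step creates only the consecutive pairs $(p,i)$ and $(i,q)$. Hence, from the first insertion on,
$$u=\ell(v)\ \text{ or }\ v=b(u)\qquad\text{whenever $u$ immediately precedes $v$.}\tag{1}$$

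**Definition 4 (Legal Run).** At the step inserting $i$, we call $p$ *used* if $p=\ell(j)$ for some earlier $j$. We call $q$ *used* if $q=b(k)$ for some earlier $k$. A run is *legal* if at no step are $p$ and $q$ both used.

**Definition 5 (Normal Run).** A run is *normal* if, whenever $j$ is inserted directly after $i$, the member $b(j)$ equals $i$ or comes after $i$ in the current list.

By induction, just after a normal run inserts $i$, the members following $i$ are $b(i),b(b(i)),\dots,B$.

## 3. Corner Realization Theorem

We need two lemmas, one for each direction. The first uses the sequence-pair theorem of Murata et al. [12] (see also [13]): *every feasible packing admits linear orders $<_1$ and $<_2$ on its rectangles such that*
$$i<_1j,\ i<_2j\ \Longrightarrow\ X_i\le x_j,\qquad\quad i<_1j,\ j<_2i\ \Longrightarrow\ Y_i\le y_j.\tag{2}$$
The order $<_1$ takes the place of the order given by the escaping lemma of [10].

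**Lemma 1.** *Every realizable scheme is produced by a legal run.*

*Proof.* Take a realization and orders satisfying (2). Extend $<_2$ by making $L$ least and $B$ greatest. For a rectangle and one of its supports, only one of the four relative positions in (2) is possible. This gives
$$\ell(i)<_2i<_2b(i),$$
and shows that $\ell(i)$ and $b(i)$, when they are rectangles, precede $i$ in $<_1$.

We claim that if $k<_1i<_1j$ and $\ell(i)<_2k<_2b(i)$, then rectangles $k$ and $j$ do not touch. Suppose first that $k<_2i$. Then $X_k\le x_i$, so $p=\ell(i)$ is a rectangle. Since $p<_2k$, either $X_p\le x_k$ or $Y_k\le y_p$. The first is impossible because $x_k<x_i=X_p$. Hence $Y_k\le y_p<Y_i$, and so
$$X_k<X_i,\qquad Y_k<Y_i.$$
If $i<_2k$, the same inequalities follow by exchanging the axes. Since $i<_1j$, we have $x_j\ge X_i$ or $y_j\ge Y_i$. This proves the claim.

Now insert the rectangles in the order $<_1$, choosing $p=\ell(i)$ and $q=b(i)$. Inductively, the list stays sorted by $<_2$. By the claim, no deleted rectangle is needed as a support later. So we obtain a run producing the scheme.

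Suppose the step inserting $i$ is illegal. Then $\ell(j)=p$ and $b(k)=q$ for some $j,k<_1i$. Since $x_j=x_i$ and $y_k=y_i$, (2) gives $Y_j\le y_i$ and $X_k\le x_i$. In particular $x_i,y_i>0$, so $p$ and $q$ are distinct rectangles. They satisfy
$$X_p=x_i,\quad y_p<Y_j\le y_i<Y_p,\qquad\quad Y_q=y_i,\quad x_q<X_k\le x_i<X_q.$$
For small $\varepsilon>0$, the point $(x_i-\varepsilon,y_i-\varepsilon)$ is interior to both $p$ and $q$, a contradiction. $\square$

**Lemma 2 (Stretching Lemma).** *The scheme produced by a legal run is realized by an integral packing in $[0,n]^2$ in which every rectangle has exactly one left support and exactly one bottom support.*

*Proof.* Put $X_L=y_L=Y_B=x_B=0$ and $Y_L=X_B=\infty$. We follow the run and maintain a feasible packing that realizes the supports chosen so far and has three further properties.

1. Along the list, $X$ strictly increases and $Y$ strictly decreases.
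2. Every placed rectangle $k$ has $X_k\le X_v$ and $Y_k\le Y_v$ for some rectangle $v$ on the list.
3. The values $X_k$ are distinct, and so are the values $Y_k$.

Every new value will be chosen from an open interval, so property 3 can always be kept. Properties 1 and 2 imply that, for consecutive members $u,v$,
$$(X_u,\infty)\times(Y_v,\infty)\ \text{ meets no placed rectangle.}\tag{3}$$

Consider the step that inserts $i$ between $p$ and $q$. Suppose first that $p$ and $q$ are not consecutive. Then this is not the first step, so both borders have already served as supports. By legality and symmetry, we may assume that $q$ is not used. Thus $q$ is a rectangle, and by (1) its predecessor $u$ is $\ell(q)$. In particular, $x_q=X_u$.

Let $w$ be the successor of $p$. Stretch $q$ upwards until $Y_w<Y_q<Y_p$. By (3) for the pair $u,q$, this causes no overlap. It destroys no required contact, because $q$ has not been chosen as a bottom support. Now delete the members between $p$ and $q$ from the list. Each has smaller $X$ and smaller $Y$ than the stretched $q$, so properties 1 and 2 hold again.

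We may therefore assume that $p$ and $q$ are consecutive. Put $x_i=X_p$ and $y_i=Y_q$, and choose
$$\max(X_p,x_q)<X_i<X_q,\qquad \max(Y_q,y_p)<Y_i<Y_p.$$
By (3), rectangle $i$ overlaps nothing. It has supports $p$ and $q$, and properties 1 and 2 persist.

At the end, each $x_i$ is zero or one of the $X_k$, and similarly for $y_i$. Replace the nonzero coordinates on each axis by their ranks $1,\dots,n$. This preserves feasibility and contacts. The supports are unique by property 3. $\square$

**Theorem 1 (Corner Realization Theorem).** *For a scheme of size $n$, the following are equivalent.*

1. *It is realized by a feasible packing of rectangles of some real sizes.*
2. *It is produced by a legal run.*
3. *It is the only scheme realized by some integral bottom-left stable packing in an $n\times n$ container.*

*Proof.* Lemma 1 shows that statement 1 implies statement 2, and Lemma 2 that statement 2 implies statement 3. Clearly statement 3 implies statement 1. $\square$

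A single row of $n$ rectangles shows that the side length $n$ cannot be reduced.

## 4. Corner Counting Theorem

Lemmas 3 and 4 turn schemes into labeled forests. Lemmas 5–8 estimate the number of these forests.

**Lemma 3.** *Every realizable scheme is produced by exactly one normal legal run.*

*Proof.* For each legal run producing the scheme, record at every step the position of $q$ in the current list. Choose a run whose record is lexicographically least.

If this run is not normal, it inserts some $j$ directly after $i$ with $b(j)$ at or before $\ell(i)$. These two steps can be exchanged without changing the list that results from them. The run stays legal, because $\ell(i)\ne\ell(j)$ and $b(i)\ne b(j)$. The record decreases, a contradiction.

For uniqueness, consider the list $\Lambda$ just before a normal legal run inserts $i$. Call an uninserted rectangle $j$ a *candidate* if $\ell(j)$ and $b(j)$ both belong to $\Lambda$. Let $j\ne i$ be a candidate.

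By normality, from this step on, any member of $\Lambda$ that follows the newest rectangle lies at or after $b(i)$ in $\Lambda$. So $b(j)$ lies at or after $b(i)$. If $b(j)=b(i)$, then $\ell(j)$ lies at or before $\ell(i)$, because it survives the insertion of $i$. Legality excludes $\ell(j)=\ell(i)$ in this case.

Thus $i$ is the unique candidate with the earliest bottom support and, subject to that, the latest left support. The scheme therefore determines every step. $\square$

The selection rule in this proof also tests realizability in $O(n^2)$ operations: follow the rule, and check that the result is a legal run. Lemma 3 shows that $A_n$ is the number of normal legal runs inserting $1,\dots,n$ in that order, and that there are $n!\,A_n$ realizable schemes on $J$.

A *labeled forest* is an ordered forest of rooted plane trees in which every node has a label $(a,c)$. The allowed labels are the integer pairs with $a\ge1$ and $c\ge0$. An inner node, meaning a node with children, may also have the label $(0,0)$.

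The *word* of the forest is obtained by depth-first traversal. We write $D^a$ on entering a node and $D^cU$ on leaving it. The *height* of a word in the letters $D,U$ is $1+\#U-\#D$.

**Lemma 4.** *$A_n$ is the number of labeled forests with $n$ nodes whose word has no prefix of negative height.*

*Proof.* We first encode runs by stack operations, in the spirit of the encodings in [1, 11].

A *stack word* is a word in $D,U$ together with the following choices. Reading from left to right, each $D$ is pushed on a stack. Each $U$ *selects* a $D$ on the stack and removes everything above it, leaving the selected $D$ in place. A stack word is *admissible* if

- it is empty or ends with $U$, and
- every $U$ that immediately follows a $D$ selects a letter not selected before.

Place a pointer on $L$ in the list $(L,B)$. A letter $D$ moves the pointer one place forward and represents the member just passed. A letter $U$ performs a step of a run, in which $q$ is the member under the pointer and $p$ is the member represented by the selected $D$. The pointer then moves to the new rectangle.

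At all times the stack represents the members before the pointer, and the height is the number of members after it. So normal runs inserting $1,\dots,n$ in order correspond bijectively to stack words that have $n$ letters $U$, end with $U$, and have no prefix of negative height.

The first step is always legal and satisfies the admissibility condition. At a later step, if the preceding letter is $U$, then $q$ is the newest rectangle $i$ and is not used. If the preceding letter is $D$, then $q$ is one of $b(i),b(b(i)),\dots$ and is used. Moreover, $p$ is used exactly when its $D$ has been selected before. Hence legality is equivalent to admissibility.

It remains to match admissible stack words with labeled forests having the same word. Heights play no part in this. In a nonempty admissible word, call the earliest $D$ that is ever selected the *base*. The base is never removed from the stack.

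Consider the last $U$ that selects the base. Every later $U$ selects a $D$ occurring after this letter, so the rest of the word is an admissible word $\omega''$. There are two cases.

* *The base is selected once.* No $U$ precedes the base, and every $U$ between the base and its selection selects a later $D$ than the base. So the word is uniquely $D^a\omega'D^cU\omega''$, where $a\ge1$, $c\ge0$, the base is the $a$th letter, and $\omega'$ is admissible.
* *The base is selected more than once.* By admissibility, its last selection immediately follows a $U$. So the word is $\omega'U\omega''$, where $\omega'$ is nonempty and admissible, and the displayed $U$ selects the base of $\omega'$.

Conversely, both constructions yield admissible words of the respective kinds. We give the first root of the forest the label $(a,c)$ in the first case and $(0,0)$ in the second. Its subtrees are obtained recursively from $\omega'$, and the remaining trees from $\omega''$. This is the required bijection. $\square$

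The first values of $A_n$ are $1,2,7,33,188$.

We now generate forests at random. Put
$$t=2-\sqrt3,\qquad h=\frac{\sqrt3-1}{2},\qquad g=1-h=\sqrt3\,h.$$
Then $t^{-2}=7+4\sqrt3$, $h^2=t/2$ and $g^2=3t/2$. Also $t/(1-t)=h$, and
$$\sum_{a\ge1,\,c\ge0}t^{a+c}=\frac{t}{(1-t)^2}=\frac12.$$
So we obtain probability distributions by giving a leaf label $(a,c)$ probability $2t^{a+c}$, and an inner label probability $\frac23t^{a+c}$.

Cut the traversal of a forest after each letter $U$. Each piece is a *move* of one of two kinds. We draw moves independently with the following probabilities, and attach an increment $(\xi,\eta)$ to each.

* An *exit* has probability $g$. It leaves an inner node. Its increment is $(-1,1)$.
* A *$k$-descent*, for $k\ge0$, has probability $h^2g^k$. It enters $k$ inner nodes and then enters and leaves a leaf. The labels of these $k+1$ nodes are drawn independently and are part of the move. Its increment is $\bigl(k,\ 1-\sum(a+c)\bigr)$, where the sum is over these nodes.

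Let $S_s=(Z_s,V_s)$ be the sum of the first $s$ increments. Sequences of $n$ moves with all $Z_s\ge0$ and $Z_n=0$ correspond bijectively to labeled forests with $n$ nodes.

As long as $Z$ has stayed nonnegative, $Z_s$ counts the *open* nodes, which have been entered but not left. The value of $\#U-\#D$ after $s$ moves is then
$$H_s=V_s+\sum_{v\text{ open}}c(v).\tag{4}$$
Thus $V$ charges the letters $D^c$ of a node on entry, before they are written. This is why $S$ has independent increments, although $H$ does not.

For $r,\sigma\ge0$, define
$$P_n(r)=\mathbb P\bigl(S_n=0;\ Z_s\ge0\text{ and }H_s\ge-r\text{ for all }s\le n\bigr),$$
$$Q_n^\sigma(r)=\mathbb P\bigl(S_n=0;\ Z_s\ge0\text{ and }V_s+\sigma Z_s\ge-r\text{ for all }s\le n\bigr).$$

**Lemma 5.** $\ t^{-2n}P_n(0)\le A_n\le t^{-2n-2}P_{n+1}(0)$.

*Proof.* In the probability of a given forest, a leaf contributes $h^2\cdot2t^{a+c}$ and an inner node contributes $g^2\cdot\frac23t^{a+c}$. Both equal $t^{1+a+c}$. Hence a forest with $n$ nodes and $H_n=0$ has probability $t^{2n}$.

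The height just before the $s$th letter $U$ is $H_s$. By Lemma 4, $A_n$ therefore counts the forests with all $H_s\ge0$, and $t^{-2n}P_n(0)$ counts those that also have $H_n=0$. This gives the first inequality. For the second, append a one-node tree labeled $(H_n+1,0)$. This map is injective and makes $H_{n+1}=0$. $\square$

The mean of $c$ for an inner label is $m=h/3=(\sqrt3-1)/6$. In view of (4), we will compare $H$ with $V+mZ$.

We use the following case of Denisov and Wachtel [6, Theorems 1 and 6, Example 2].

> Let $S$ be a strongly aperiodic walk on $\mathbb Z^2$ with mean zero, nonsingular covariance and all moments finite. Let $K=\{f_1>0,\ f_2>0\}$, where $f_1,f_2$ are linearly independent linear forms, and let $\rho$ be the correlation of $f_1(S_1)$ and $f_2(S_1)$. Let $z\in K\cap\mathbb Z^2$. Suppose that both $z+S$ and $z-S$ can reach arbitrarily distant points of the ray through $z$ without leaving $K$. Then, for some $\kappa>0$,
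> $$\mathbb P(S_n=0;\ z+S_s\in K\text{ for all }s\le n)\sim\kappa\,n^{-1-\pi/\arccos(-\rho)}.\tag{5}$$

**Lemma 6.** *There is a continuous function $\alpha(\sigma)$ on $[0,1]$, with $\alpha(m)=1+\pi/\arccos(2/\sqrt7)$, such that for each fixed $\sigma\in[0,1]$,*
$$Q^\sigma_n(0)=O(n^{-\alpha(\sigma)}),\qquad Q_n^\sigma(2)=\Omega(n^{-\alpha(\sigma)}).$$

*Proof.* For a leaf, $a-1$ and $c$ are independent geometric variables with mean $h$ and variance $1/2$. So $a+c$ has mean $\sqrt3$ and variance 1. An inner label is $(0,0)$ with probability $2/3$, and is otherwise distributed as a leaf label. For it, $a+c$ has mean $1/\sqrt3$ and variance 1.

A move is a descent with probability $h$. Given this, $k$ is geometric, with $\mathbb Ek=\sqrt3$ and $\mathbb Ek^2=6+\sqrt3$. In a $k$-descent, $\eta$ has mean $1-\sqrt3-k/\sqrt3$ and variance $k+1$. It follows that $\mathbb E\xi=\mathbb E\eta=g-\sqrt3h=0$, and
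$$\begin{aligned}
\mathbb E\xi^2&=g+h\,\mathbb Ek^2=2\sqrt3,\\
\mathbb E\xi\eta&=-g+h\,\mathbb E\bigl[k(1-\sqrt3-k/\sqrt3)\bigr]=-1-\sqrt3,\\
\mathbb E\eta^2&=g+h\,\mathbb E\bigl[k+1+(1-\sqrt3-k/\sqrt3)^2\bigr]=1+4/\sqrt3.
\end{aligned}$$
All moments are finite. The possible increments include $(0,0)$, $(0,-1)$, $(1,0)$ and $(-1,1)$. So the walk is strongly aperiodic and its covariance is nonsingular.

Take $K=\{(Z,V):Z>0,\ V+\sigma Z>0\}$ and $z=(1,1)$. The walk $z+S$ advances along the ray through $z$ by repeating the steps $(1,0),(1,0),(-1,1)$. The walk $z-S$ does so by repeating $(0,1),(0,1),(1,-1)$. Neither leaves $K$, so (5) applies.

The probability in (5) lies between $Q_n^\sigma(0)$ and $Q_n^\sigma(2)$. This proves both bounds, with $\alpha(\sigma)=1+\pi/\arccos(-\rho_\sigma)$, where $\rho_\sigma$ is the correlation of $\xi$ and $\eta+\sigma\xi$. Finally,
$$\mathbb E\,\xi(\eta+m\xi)=-\frac4{\sqrt3},\qquad \mathbb E(\eta+m\xi)^2=\frac{14\sqrt3}{9},$$
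so $\rho_m=-2/\sqrt7$. $\square$

**Lemma 7.** *For every $\varepsilon\in(0,m)$ there is $\delta>0$ such that, for all $n$ and all $r\ge0$,*
$$P_n(0)\le Q_n^{m+\varepsilon}(r)+2ne^{-\delta r},\qquad Q_n^{m-\varepsilon}(2)\le P_n(r+2)+2ne^{-\delta r}.$$

*Proof.* For an inner label, $c-m$ has mean zero and an exponential tail. So we can choose $\delta>0$ with $\mathbb Ee^{\pm\delta(c-m)}\le e^{\delta\varepsilon}$.

Condition on values of $\xi_1,\dots,\xi_n$ for which $Z$ stays nonnegative. These values determine which nodes are open at each time, and they do not affect the distribution of the labels. By (4), $H_s-V_s-mZ_s$ is then a sum of $Z_s$ independent copies of $c-m$. By Markov's inequality, the event
$$|H_s-V_s-mZ_s|>\varepsilon Z_s+r$$
has conditional probability at most $2e^{-\delta r}$. Thus, outside an event of conditional probability at most $2ne^{-\delta r}$, we have for all $s\le n$
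$$V_s+(m-\varepsilon)Z_s-r\ \le\ H_s\ \le\ V_s+(m+\varepsilon)Z_s+r.$$
Both inequalities follow. $\square$

We will need $r$ of order $\log n$. The next lemma removes this slack at the cost of an arbitrarily small power of $n$.

**Lemma 8.** *For every $\gamma>0$ there is a constant $C$ with the following property. For each integer $r\ge1$ there is an integer $j$, with $0\le j\le Cr$, such that for all $n$ and all $\sigma\ge0$,*
$$P_n(r)\le Ce^{\gamma r}P_{n+j}(0),\qquad Q_n^\sigma(r)\le Ce^{\gamma r}Q_{n+j}^\sigma(0).$$

*Proof.* A *block of gain $d$* is a sequence of moves along which $Z\ge0$ and whose total increment is $(0,d)$.

Let $k$ be a large integer and $T=k^2$. By the local limit theorem for lattice walks, each of the events $S_T=(0,k)$ and $S_T=(0,-k)$ has probability $\Omega(k^{-2})$. Any sequence in either event becomes a block when it is shifted cyclically to start at a minimum of $Z$. Cyclic shifts preserve probability. Hence $T$ moves form a block of gain $k$ with probability $\Omega(k^{-4})$, and likewise for gain $-k$.

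Fix $k$ so large that both probabilities are at least $e^{-\gamma k/2}$. Put $M=T+k$ and $w=\lceil r/k\rceil$. Since $\eta\le1$, we have $V_s\ge V_T-T\ge-M$ inside any such block.

Given a sequence $\Gamma$ in the event defining $P_n(r)$ or $Q_n^\sigma(r)$, concatenate the following.

1. $M$ copies of the block with increments $(1,0),(-1,1)$.
2. Any $w$ blocks of length $T$ and gain $k$.
3. The sequence $\Gamma$.
4. Any $w$ blocks of length $T$ and gain $-k$.
5. A $0$-descent with label $(M+1,0)$, whose increment is $(0,-M)$.

The result keeps $Z\ge0$ and ends at the origin. Outside $\Gamma$ it keeps $V\ge0$, and therefore $H\ge0$ and $V+\sigma Z\ge0$. The sequence $\Gamma$ starts at $(0,M+wk)$ with no open nodes. So its values of $H$ and $V+\sigma Z$ are raised by $M+wk\ge r$. The result thus lies in the corresponding event with slack 0.

We have added $j=2M+2wT+1=O(r)$ moves, in fixed positions. They are independent of $\Gamma$, and they have the required form with probability at least a positive constant times $e^{-\gamma kw}\ge e^{-\gamma(r+k)}$. $\square$

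**Theorem 2 (Corner Counting Theorem).** *The number of realizable planar schemes of size $n$, up to renumbering, satisfies*
$$A_n=(7+4\sqrt3)^n\,n^{-\alpha+o(1)},\qquad\alpha=1+\frac{\pi}{\arccos(2/\sqrt7)}.$$

*Proof.* Note that $\alpha=\alpha(m)<6$. Fix $\varepsilon\in(0,m)$ so small that $\alpha(m\pm\varepsilon)<6$. Take $\delta$ from Lemma 7, and put
$$\gamma=\varepsilon\delta/10,\qquad r=\lceil10\delta^{-1}\log n\rceil.$$
Then $2ne^{-\delta r}\le2n^{-9}$ and $e^{\gamma r}=O(n^\varepsilon)$.

Lemmas 7, 8 and 6 give, for some $j=O(\log n)$,
$$P_n(0)\le Ce^{\gamma r}Q_{n+j}^{m+\varepsilon}(0)+2n^{-9}=O\bigl(n^{-\alpha(m+\varepsilon)+\varepsilon}\bigr).$$
Next apply Lemma 8 with $r+2$ in place of $r$, and then Lemmas 7 and 6. For some $j'=O(\log n)$ we obtain
$$P_n(0)\ge C^{-1}e^{-\gamma(r+2)}\bigl(Q_{n-j'}^{m-\varepsilon}(2)-2n^{-9}\bigr)=\Omega\bigl(n^{-\alpha(m-\varepsilon)-\varepsilon}\bigr).$$
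Since $\varepsilon$ can be arbitrarily small and $\alpha(\cdot)$ is continuous, $P_n(0)=n^{-\alpha+o(1)}$. Lemma 5 completes the proof. $\square$

Plane trees and Schnyder woods are counted by products and quotients of factorials. The irrationality argument of [2] rules out such a formula for schemes.

**Theorem 3.** *The sequence $(A_n)$ satisfies no nontrivial linear recurrence with polynomial coefficients. Equivalently, $\sum A_nz^n$ is not D-finite.*

*Proof.* A D-finite series with integer coefficients and radius of convergence $R\in(0,\infty)$ is a G-function. By the theorems of André, Chudnovsky and Katz, its singularities are regular and have rational exponents. Singularity analysis then gives its coefficients the form
$$R^{-n}n^\beta(\log n)^k\Bigl(\sum_{j=1}^{d}\kappa_j\zeta_j^n+o(1)\Bigr).$$
Here $\beta$ is rational, $k\ge0$ and $d\ge1$ are integers, the $\kappa_j$ are nonzero, and the $\zeta_j$ are distinct and have modulus one (see [7] and [2, Theorem 3 and its proof]).

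The sum over $j$ is bounded. It does not tend to zero, because its mean square is $\sum|\kappa_j|^2$. So if $\sum A_nz^n$ were D-finite, Theorem 2 would give
$$-\alpha=\limsup_{n\to\infty}\frac{\log(A_nR^n)}{\log n}=\beta\in\mathbb Q.$$
Then $\theta=\arccos(2/\sqrt7)$ would be a rational multiple of $\pi$, and $2\cos2\theta$ would be an algebraic integer. But $2\cos2\theta=2/7$. $\square$

## 5. The Three-dimensional Case

In three dimensions, a scheme names for every box one support in each of the three negative coordinate directions. A support is a wall or another box, and the contact must have positive area. We show that the number of realizable schemes, up to renumbering, has no exponential bound. This remains true if supports must be unique and the packing must be built by corner occupying actions.

Let $f$ be any map from $\{1,\dots,k\}$ to itself. For $1\le i,j\le k$, put
$$R_i=[2i-2,\,2i]\times[0,k]\times[0,i],\qquad R'_j=[0,\,2f(j)-1]\times[j-1,\,j]\times[f(j),\,k+1].$$
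These $2k$ boxes have disjoint interiors, because the $x$-range of $R'_j$ meets that of $R_i$ only when $i\le f(j)$. Their supports are unique and are listed below.

| Box | $x$-support | $y$-support | $z$-support |
|---|---|---|---|
| $R_i$ | $R_{i-1}$ (wall if $i=1$) | wall | floor |
| $R'_j$ | wall | $R'_{j-1}$ (wall if $j=1$) | $R_{f(j)}$ |

In the order $R_1,\dots,R_k,R'_1,\dots,R'_k$, every box comes after its supports. The scheme identifies the $R_i$ as the boxes on the floor, and its two chains of supports recover the indices $i$ and $j$. It therefore determines $f$. So $2k$ boxes have at least $k^k$ inequivalent realizable schemes.

Two problems remain open. In the plane, our argument does not remove the $o(1)$ from the exponent. In space, we have no counterpart of Theorem 1.

*Does $A_n\,n^{\alpha}(7+4\sqrt3)^{-n}$ converge to a positive constant? Can the realizability of a three-dimensional scheme be decided in polynomial time?*

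## References

[1] N. Bonichon, A bijection between realizers of maximal plane graphs and pairs of non-crossing Dyck paths, *Discrete Math.* 298 (2005).

[2] A. Bostan, K. Raschel, B. Salvy, Non-D-finite excursions in the quarter plane, *J. Combin. Theory Ser. A* 121 (2014).

[3] A. L. Buchsbaum, E. R. Gansner, C. M. Procopiuc, S. Venkatasubramanian, Rectangular layouts and contact graphs, arXiv:cs/0611107.

[4] Y.-C. Chang, Y.-W. Chang, G.-M. Wu, S.-W. Wu, B\*-trees: a new representation for non-slicing floorplans, *Proc. Design Automation Conference*, 2000.

[5] S. Chaplick, S. G. Kobourov, T. Ueckerdt, Equilateral L-contact graphs, arXiv:1303.1279.

[6] D. Denisov, V. Wachtel, Random walks in cones, *Ann. Probab.* 43 (2015) 992–1044.

[7] S. Fischler, T. Rivoal, On the values of G-functions, *Comment. Math. Helv.* 89 (2014).

[8] É. Fusy, E. Narmanli, G. Schaeffer, On the enumeration of plane bipolar posets and transversal structures, arXiv:2105.06955.

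[9] P.-N. Guo, C.-K. Cheng, T. Yoshimura, An O-tree representation of non-slicing floorplan and its applications, *Proc. Design Automation Conference*, 1999.

[10] W. Huang, T. Ye, D. Chen, Corner occupying theorem for the two-dimensional integral rectangle packing problem, arXiv:1111.3715.

[11] R. Kenyon, J. Miller, S. Sheffield, D. B. Wilson, Bipolar orientations on planar maps and SLE$_{12}$, *Ann. Probab.* 47 (2019).

[12] H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani, VLSI module placement based on rectangle-packing by the sequence-pair, *IEEE Trans. Computer-Aided Design* 15 (1996).

[13] J. Silvanus, J. Vygen, Few sequence pairs suffice: representing all rectangle placements, arXiv:1708.09779.
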